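# Blind denoising diffusion models need no blessing of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind denoiser is trained on many noise levels and is never told which one it faces. The existing sampling guarantee for such denoisers requires data of very low intrinsic dimension, and its error bound does not vanish in a fixed ambient dimension. We remove both restrictions for data on the unit sphere, where any bounded distribution can be placed by appending one coordinate. Our main result is a black-box reduction: any general-purpose noise-conditioned sampler can be run on a single blind denoiser of inverse-polynomial accuracy, with polylogarithmic overhead. Consequently, $\widetilde O(\sqrt d)$ blind evaluations sample any such distribution in dimension $d$ to high accuracy, and we prove that this is optimal. Blindness can also be an advantage. On an explicit random ensemble, two blind evaluations suffice, while every noise-conditioned sampler needs $\Omega(\sqrt d/\log d)$. The reduction uses the fact that the optimal blind denoiser determines the logarithmic gradient of a harmonic function.

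## 1 Introduction

Diffusion models sample from a distribution $p_X$ on $\mathbb R^d$ by repeatedly evaluating a network that approximates $\mathbb E[X\mid X+\sigma Z=y]$, where $Z$ is standard Gaussian. The network takes two inputs, the noisy point $y$ and the noise level $\sigma$. With inverse-polynomially accurate networks, $\widetilde\Theta(\sqrt d)$ evaluations are necessary (Xun and Price, 2026) and sufficient (Chen et al., 2026b; Wang and Zhang, 2026). The lower bound even forces a sampler to visit $\widetilde\Omega(\sqrt d)$ distinct noise levels, so the second input appears to be essential.

A *blind* denoiser $\widehat f$ receives only $y$. Kadkhodaie and Simoncelli (2021) generated images from one with an iteration of the form
$$Y\leftarrow Y+h\,(\widehat f(Y)-Y)+\sqrt{2h\beta}\;\widehat\sigma\, Z,\qquad \widehat\sigma^2=|\widehat f(Y)-Y|^2/d. \tag{1}$$
The first end-to-end analysis of such models is due to Kadkhodaie, Pooladian, Chewi and Simoncelli (2026), henceforth KPCS. They show that when the data have small intrinsic dimension $\mathsf k$, the noise level can be inferred from $y$, so the blind denoiser imitates the conditioned one.

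Their guarantee of accuracy $\varepsilon$ requires $d\gtrsim\mathsf k^3/\varepsilon^2$. It gives nothing when $\mathsf k\gg d^{1/3}$, and no amount of training or computation sends the bound to zero. The rate of noise estimation behind it is already minimax optimal up to logarithms (Shen, 2026). This leaves open whether a blind denoiser is as useful as a conditioned one for general data, and whether it can be more useful, as the experiments of KPCS suggest.

### Contributions

We answer both questions for normalized data, measuring cost by the number of network evaluations.

- **A reduction (Theorem 3.3).** Any general-purpose noise-conditioned sampler can be run on a blind denoiser with polylogarithmic overhead. This needs no smoothness, no low dimensionality, and no identifiability of the noise level.
- **Optimal complexity (Corollary 3.4 and Theorem 3.6).** Blind sampling takes $\widetilde\Theta(\sqrt d)$ evaluations in the worst case. The dependence on $1/\varepsilon$ is polylogarithmic.
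- **Low-dimensional data (Theorem 3.5).** $\widetilde O(\mathsf k)$ evaluations also suffice, again with polylogarithmic dependence on $1/\varepsilon$. The KPCS bound is $\widetilde O(\mathsf k/\varepsilon^2)$.
- **A separation (Theorem 3.7).** On one ensemble, two blind evaluations do what requires $\Omega(\sqrt d/\log d)$ conditioned evaluations.

These results have three limitations. Data that are not already normalized must be given one extra coordinate before training. Our samplers are more elaborate than (1). Finally, we need a denoiser error that is inverse-polynomial in the problem parameters, whereas KPCS need only an error of order $\varepsilon$.

#### Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $|\mathbb S|$ for its area. The density of $\mathcal N(0,\tau I)$ is $\gamma_\tau$. We set $P_\tau g=g*\gamma_\tau$ and $p_\sigma=p_X*\gamma_{\sigma^2}$. The total mass norm of a signed measure is $\|\cdot\|_1$, so that $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

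## 2 Preliminaries on blind denoisers

### 2.1 Training

Our only standing assumption on the data is the following.

**(A1)** $p_X$ is supported on $\mathbb S$, and $d\ge3$.

Sign vectors and one-hot sequences satisfy (A1) after rescaling. For general data with $|X|\le R_0/2$, one trains on
$$\widetilde X=\bigl(X/R_0,\ \sqrt{1-|X|^2/R_0^2}\,\bigr),$$
appending a further zero if $X$ is a scalar. After sampling, one drops the added coordinates and rescales. Our evaluation counts then depend only polylogarithmically on $R_0$. Data with second moment $\mathsf m_2^2$ can first be clipped to radius $\mathsf m_2/\sqrt\varepsilon$, at a cost of $\varepsilon$ in total variation.

Normalization does not make the noise level identifiable. If $p_X$ is uniform on $\mathbb S$, then $|Y|^2-1=2\sigma\langle X,Z\rangle+\sigma^2|Z|^2$ is a sufficient statistic for $\sigma$. For $\sigma\le1/d$ it cannot reliably separate $\sigma$ from $2\sigma$.

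We use the training objective of KPCS and the prior they recommend, $\Pi_0(\mathrm d\sigma)\propto\sigma^{-3}\,\mathrm d\sigma$ on $[\sigma_-,\sigma_+]$. The minimizer of $\mathbb E|X-f(X+\sigma Z)|^2$ with $\sigma\sim\Pi_0$ is the conditional mean $f^\star(y)=\mathbb E[X\mid X+\sigma Z=y]$. The error of an estimate $\widehat f$ is
$$\epsilon_{\rm BD}^2=\int_{\sigma_-}^{\sigma_+}\|\widehat f-f^\star\|_{L^2(p_\sigma)}^2\,\sigma^{-3}\,\mathrm d\sigma .$$
This is the excess risk multiplied by the normalizing constant of $\Pi_0$.

**Definition 2.1.** A measurable $\widehat f$ is a *$\theta$-accurate blind denoiser* if $\sigma_-\le\theta$, $\sigma_+\ge1/\theta$ and $\epsilon_{\rm BD}\le\theta$.

Projection onto the unit ball can only reduce the error, so we assume $|\widehat f|\le1$.

### 2.2 Sampling

The goal is to sample from the early-stopped law $p_{\sigma_T}$ to accuracy $\varepsilon$ in total variation, where $\varepsilon,\sigma_T\in(0,1]$. Taking $\sigma_T=\varepsilon/\sqrt d$ gives error $O(\varepsilon)$ to $p_X$ itself in the bounded Lipschitz metric.

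We next define the noise-conditioned model. Let $W\sim\nu$ and $V=W+\sigma Z$. A map $\widehat D_\sigma$ is *$\eta$-accurate for $\nu$ at level $\sigma$* if
$$\mathbb E\bigl|\widehat D_\sigma(V)-\mathbb E[W\mid V]\bigr|^2\le\eta^2\sigma^2.$$
By Tweedie's formula, this means an $L^2$ score error of at most $\eta/\sigma$.

**Definition 2.2.** A *noise-conditioned sampler* with cost $Q$ and exponent $\mathsf a\geq1$ is an algorithm with the following property. Let $R\ge1$, let $\delta\in(0,1/2)$, and let $\nu$ be any law on the centered ball of radius $R$ in $\mathbb R^d$. Given denoisers that are $(\delta/(dR))^{\mathsf a}$-accurate for $\nu$ at all levels $\sigma\ge1$, the algorithm makes at most $Q(d,R,\delta)$ queries at those levels. Its output law is within total variation $\delta$ of $\nu*\gamma_1$.

We halt the algorithm after $Q$ queries even if its denoisers are inaccurate. The following result is used only for the $\widetilde O(\sqrt d)$ bound of Corollary 3.4.

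**Theorem 2.3** (Chen et al., 2026b, Theorem 1.1, with trade-off parameter $d^{-1/2}$). *Let $\nu$ have second moment at most $d$. Let $s,\epsilon\in(0,1)$ and $\ell=C\log(2d^{3/2}/(s\epsilon))$, with $C$ an absolute constant. Given denoisers that are $\eta$-accurate at all levels $\sigma\ge\sqrt s$, there is an algorithm that uses at most $2\sqrt d\,\ell^6$ queries and whose output is within total variation $\epsilon+\eta\, d^{1/4}\ell^3$ of $\nu*\gamma_s$.*

After rescaling by $1/(2R)$, this is a sampler in the sense of Definition 2.2. Its exponent is an absolute constant and its cost is $O(\sqrt d\log^6(dR/\delta))$.

### 2.3 Related work

Sun et al. (2025) found empirically that many generative models tolerate the removal of noise conditioning. Explanations based on the geometry of high-dimensional noisy data have been given by KPCS, Sahraee-Ardakan et al. (2026) and Helbling et al. (2026).

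Time-independent dynamics are known to transport noise to data exactly in several idealized settings. Poisson flow models follow an electric field in an augmented space (Xu et al., 2022, 2023). Lee et al. (2026) prove exactness of autonomous flow matching for targets on regular manifolds of codimension at least two. Christensen et al. (2025) construct time-homogeneous diffusions from Doob transforms.

Closest to our construction are first hitting diffusions (Ye et al., 2022; Bienewald and Trottner, 2026), which use the Poisson kernel to steer Brownian motion onto a sphere. We use the exterior version of that process. What we add is that the ordinary Gaussian blind denoiser supplies its drift, and that harmonicity turns this drift into a noise-conditioned oracle.

Theorem 3.5 uses a variant of the first-order rejection sampling of Chen et al. (2026a). Our lower bounds adapt the random codebook argument of Xun and Price (2026).

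## 3 Theoretical contributions

We assume (A1) throughout. The appendices contain the proofs.

### 3.1 The optimal blind denoiser and the Poisson kernel

For $x\in\mathbb S$ and $|y|>1$, define
$$H_x(y)=\frac{|y|^2-1}{|x-y|^d},\qquad H(y)=\mathbb E\,H_X(y),\qquad f^\circ(y)=\frac{\mathbb E\,[X\,|X-y|^{-d-2}]}{\mathbb E\,|X-y|^{-d-2}} .$$
Integrating the Gaussian likelihood against $\sigma^{-3}\mathrm d\sigma$ over $(0,\infty)$ gives a multiple of $|x-y|^{-d-2}$. Thus $f^\circ$ is the optimal blind denoiser for the untruncated prior. For $|f|\le1<|y|$, put
$$B(f,y)=\frac{d\,(f-y)}{1+|y|^2-2\langle f,y\rangle}+\frac{2y}{|y|^2-1}.$$

**Proposition 3.1.** *The function $H$ is positive and harmonic on $\{|y|>1\}$, and*
$$b(y):=\nabla\log H(y)=B(f^\circ(y),y). \tag{2}$$
*For $\rho>1$, the function $\rho^{d-2}H$ is a probability density with respect to the uniform law on $\rho\mathbb S$. The resulting law $\pi_\rho$ is within total variation $(d+1)/\rho$ of uniform. It can be coupled with $p_X$ so that $\mathbb E|X-Y|^2=\rho^2-1$.*

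So the laws $\pi_\rho$ interpolate between pure noise and the data, and one blind evaluation gives $\nabla\log H$.

There is a close connection with (1), which our proofs do not need. The diffusion with drift $b$ is Brownian motion transformed by $H$ in the sense of Doob (1957). After a time change, it is the continuous limit of (1) with $\beta=1/2$, up to two corrections. The posterior variance $1-|f^\circ|^2$ is added to $d\widehat\sigma^2$, and the drift gains the radial term $2\widehat\sigma^2y/(|y|^2-1)$. KPCS arrived at both $\beta=1/2$ and the prior $\sigma^{-3}$ by optimizing their error bounds.

### 3.2 The outer loop

For large constants $C_0$ and $C_1$, set
$$M=\Bigl(\frac{C_1d}{\varepsilon\sigma_T}\Bigr)^4,\qquad L=C_0\log M,\qquad\theta=e^{-L}=M^{-C_0}.$$
Write $u(y)=|y|-1$, and define the shells
$$\Omega=\{1/M\le u\le M\},\qquad\Omega'=\{1/(4M)\le u\le4M\}.$$
Let $\widehat b(y)=B(\widehat f(y),y)$ on $\Omega'$, and $\widehat b=0$ elsewhere. Given a parameter $\alpha\in[1/M,1/L]$, the step size $h$ at a point of height $u$ is the power of two satisfying
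$$\frac{\alpha}{2\lambda(u)}<h\le\frac{\alpha}{\lambda(u)},\qquad\text{where}\quad\lambda(u)=\frac1{u^2}+\frac d{u(1+u)} .$$

> **Algorithm 1.**
> 1. Draw $Y$ with a uniform direction and with norm uniform in $[\sqrt M,\sqrt M+1]$.
> 2. Repeat $N=\lceil2048\,\alpha^{-1}\log M\rceil$ times: if $Y\in\Omega$, replace $Y$ by $\mathsf{Step}(Y)$.
> 3. Return $Y+\sigma_TZ$.

We now specify the transition that $\mathsf{Step}$ should approximate. Fix a smooth $\varphi_0:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$. For $y_0\in\Omega$, let $\varphi(y)=\varphi_0(u(y)/u(y_0))$, and let $F=\varphi H$, extended by zero. Define
$$\mathsf K(y_0,\mathrm dy)=\gamma_h(y-y_0)\,\frac{F(y)}{H(y_0)}\,\mathrm dy. \tag{3}$$
For $y_0\notin\Omega$, set $\mathsf K(y_0,\cdot)=\delta_{y_0}$. The kernel $\mathsf K$ need not have mass exactly one. Let $\mu_0$ be the mixture of $\pi_\rho$ over $\rho$ uniform in $[\sqrt M,\sqrt M+1]$, and let $\mu_n=\mu_0\mathsf K^n$.

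**Proposition 3.2.** *Let $\widehat{\mathsf K}$ be the transition kernel of $\mathsf{Step}$. If*
$$\sum_{n<N}\int_\Omega\|\widehat{\mathsf K}(y,\cdot)-\mathsf K(y,\cdot)\|_1\,\mu_n(\mathrm dy)\le\varepsilon, \tag{4}$$
*then the output of Algorithm 1 is within total variation $\varepsilon$ of $p_{\sigma_T}$.*

### 3.3 End-to-end sampling guarantees

With $\alpha=1/L$ there are only $O(\log^2M)$ steps. Each step may be a highly multimodal sampling problem, and we give it to a noise-conditioned sampler.

That sampler asks for scores of Gaussian smoothings of a measure like (3). These scores are determined by $\nabla\log P_sF$ for various $s$. Gaussian smoothing leaves a harmonic function unchanged, apart from boundary effects that our step size makes negligible. Hence *one vector field, $b$, answers the queries at every noise level*.

> **Step A** at $y_0$, given a noise-conditioned sampler $\mathsf S$. Run $\mathsf S$ with $R=M^3$ and $\delta=1/M$. Answer each query $(v,\sigma)$ with the projection onto the ball of radius $R$ of
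> $$\frac{v+\sigma^2\sqrt{2h}\;\widehat b(z)}{1+\sigma^2},\qquad z=y_0+\frac{\sqrt{2h}\,v}{1+\sigma^2}. \tag{5}$$
> When $\mathsf S$ returns $V$, move to $y_0+\sqrt{h/2}\,V$.

Each answer costs at most one evaluation of $\widehat f$ and $O(d)$ arithmetic operations.

**Theorem 3.3** (Reduction). *Let $\mathsf S$ have cost $Q$ and exponent $\mathsf a$. There are constants $C_0,C_1$, depending only on $\mathsf a$, for which the following holds. For every $p_X$ satisfying (A1) and every $\theta$-accurate blind denoiser, Algorithm 1 with Step A and $\alpha=1/L$ outputs a law within total variation $\varepsilon$ of $p_{\sigma_T}$. It uses at most*
$$O_{\mathsf a}(\log^2M)\cdot Q(d,M^3,1/M)$$
*blind evaluations.*

Combining this with Theorem 2.3 gives the following.

**Corollary 3.4.** *For every $p_X$ satisfying (A1), $O(\sqrt d\,\log^8M)$ evaluations of a $\theta$-accurate blind denoiser suffice to sample from $p_{\sigma_T}$ to total variation $\varepsilon$.*

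### 3.4 Adapting to the intrinsic dimension

Following KPCS, let $\mathsf k$ be one plus the logarithm of the covering number of $\operatorname{supp}p_X$, here at scale $M^{-2}$. Any known upper bound may be used instead. When $\mathsf k\ll d$, a short Gaussian step similar to (1) is close enough to (3) to be corrected by rejection. Appendix C specifies this procedure, called Step B.

**Theorem 3.5.** *There are absolute constants $C_0,C_1,C,c$ for which the following holds. Suppose that $d\ge C(\mathsf k+L)$ and that the blind denoiser is $\theta$-accurate. Then Algorithm 1 with Step B and $\alpha=c/((\mathsf k+L)L^2)$ outputs a law within total variation $\varepsilon$ of $p_{\sigma_T}$. It uses $O((\mathsf k+L)L^4)$ blind evaluations.*

If $d<C(\mathsf k+L)$, Corollary 3.4 gives a bound that is at least as good up to logarithms. So $\widetilde O(\min\{\mathsf k,\sqrt d\})$ evaluations always suffice.

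### 3.5 Optimality, and an advantage of blindness

**Theorem 3.6.** *For every $A\ge1$ there is $c>0$ such that the following holds for large $d$ and $\sigma_T\le1/(4\sqrt d)$. For every algorithm making at most $c\sqrt{d/\log d}$ evaluations, there are a law $p_X$ on $\mathbb S$ and a $d^{-A}$-accurate blind denoiser for which its total variation error is at least $0.9$.*

Blind and conditioned denoisers therefore have the same worst-case complexity in $d$, up to logarithms. On particular families, the blind one can be far better. For an interval $I\subset[0,\infty)$, a *random codebook with log-size in $I$* is drawn as follows. Take $\ell$ uniform in $I$ and $n=\lceil e^\ell\rceil$, and let $p_X$ be the empirical measure of $n$ independent uniform points of $\mathbb S$.

**Theorem 3.7** (Separation). *Let $p_X$ be a random codebook with log-size in $[2d\log d,\ 2d\log d+d]$, and let $\sigma_T=d^{-4}$.*

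*(a) For every $\varepsilon>0$ there are a constant $A$ and an algorithm making **two** evaluations with the following property. For large $d$, with probability at least $1-\varepsilon$ over the codebook, its total variation error is at most $\varepsilon$ for every $d^{-A}$-accurate blind denoiser.*

*(b) For every $A\ge1$ there is $c>0$ with the following property. For large $d$, the codebook can be equipped with noise-conditioned denoisers that are $d^{-A}$-accurate at every level $\sigma\ge d^{-A}$, such that every algorithm making at most $c\sqrt d/\log d$ queries at these levels has expected total variation error at least $0.9$.*

A conditioned denoiser reveals the codewords only in a narrow window of noise levels, which the sampler must find. In this ensemble a noisy point does not determine its noise level. The blind denoiser therefore averages over many levels, including the informative ones. Its output points toward nearby codewords, much like the force in gravitational allocation (Chatterjee et al., 2010).

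## 4 Conclusion

For normalized data and inverse-polynomial accuracy, removing the noise input costs only logarithmic factors in the worst case, and on some families it saves a factor of nearly $\sqrt d$. Neither conclusion requires the network to estimate the noise level.

Three questions remain open. Conditioned samplers achieve $\widetilde O(\sqrt{\mathsf k})$ evaluations (Chen et al., 2026b), while we obtain $\widetilde O(\min\{\mathsf k,\sqrt d\})$. We do not know whether the optimal rate is attainable without normalization. We also do not know the best possible dependence on $\epsilon_{\rm BD}$.

## Appendix A. Proofs for Sections 3.1 and 3.2

**Conventions for Appendices A–C.** We write $\mathrm{poly}$ for a quantity at most $M^C$, where $C$ may depend on $\mathsf a$ but not on $C_0$. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $\mathrm{poly}\cdot e^{-cL}$ for an absolute $c>0$. By Markov's inequality, a nonnegative function with negligible integral is negligible outside a set of negligible measure.

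We first choose $C_0$ so large that each of the finitely many negligible bounds below is less than the fixed power of $1/M$ that we need. We then choose $C_1$ so large that $L^{10}\le M$. Note that $d\le M^{1/4}$, and that $N$, $h$ and $1/h$ are all $\mathrm{poly}$.

We use Newton's theorem throughout: the average of $|x-y|^{2-d}$ over $y\in\rho\mathbb S$ is $\max(\rho,|x|)^{2-d}$.

### A.1 Proof of Proposition 3.1

Since $|y|^2-1=|y-x|^2+2\langle x,y-x\rangle$,
$$H_x(y)=|x-y|^{2-d}+\tfrac2{d-2}\bigl\langle x,\nabla_x|x-y|^{2-d}\bigr\rangle .$$
Hence $H_x$ is harmonic in $y\neq x$. By Newton's theorem its average over $\rho\mathbb S$ is $\rho^{2-d}$. Averaging over $x$ gives the same two facts for $H$. Next,
$$\nabla\log H(y)=\frac{2y}{|y|^2-1}+d\,\frac{\mathbb E[(X-y)|X-y|^{-d-2}]}{\mathbb E[|X-y|^2\,|X-y|^{-d-2}]}.$$
Substituting $|X-y|^2=1+|y|^2-2\langle X,y\rangle$ gives (2).

On $\rho\mathbb S$ we have $\rho^{d-2}H\ge(1-\rho^{-2})(1+1/\rho)^{-d}\ge1-(d+1)/\rho$, which gives the total variation bound. For the coupling, draw $Y$ given $X$ with density $\rho^{d-2}H_X$. Newton's theorem gives $\mathbb E|X-Y|^2=\rho^{d-2}(\rho^2-1)\rho^{2-d}=\rho^2-1$. ∎

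### A.2 Transferring the training error

Let $\Lambda(\mathrm dy)=|\mathbb S|^{-1}H(y)\mathbf 1_{\Omega'}(y)\,\mathrm dy$. In polar coordinates, its mass is the integral of $\rho\,\mathrm d\rho$ over the radii of $\Omega'$, which is $\mathrm{poly}$.

**Lemma A.1.** *For any $M\ge d$ and $\theta\le M^{-4}$, every $\theta$-accurate blind denoiser satisfies*
$$\int\bigl(|\widehat f-f^\circ|+|\widehat b-b|\bigr)\,\mathrm d\Lambda\le\mathrm{poly}\cdot\theta .$$

*Proof.* Let $r=|x-y|$. The substitution $w=r^2/\sigma^2$ gives
$$\int_{\sigma_-}^{\sigma_+}\gamma_{\sigma^2}(x-y)\,\sigma^{-3}\,\mathrm d\sigma=\frac d{|\mathbb S|}\,r^{-d-2}\;\mathbb P\Bigl(\frac{r^2}{\sigma_+^2}\le\chi^2_{d+2}\le\frac{r^2}{\sigma_-^2}\Bigr). \tag{6}$$
For $y\in\Omega'$ we have $1/(4M)\le r\le6M$. Apply Markov's inequality to $\chi^2_{d+2}$ and to its reciprocal. The probability in (6) is then at least $1-31dM^2\theta^2\ge1/2$.

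Let $m=\int_{\sigma_-}^{\sigma_+} p_\sigma\,\sigma^{-3}\mathrm d\sigma$. On $\Omega'$ it follows that $|f^\star-f^\circ|\le\mathrm{poly}\cdot\theta^2$ and $H/|\mathbb S|\le\mathrm{poly}\cdot m$. Since $\epsilon_{\rm BD}^2=\int|\widehat f-f^\star|^2m$, Cauchy–Schwarz bounds the first term.

For $|f|\le1$ we have $1+|y|^2-2\langle f,y\rangle\ge u(y)^2$. So for $y\in\Omega'$, the map $B(\cdot,y)$ is $\mathrm{poly}$-bounded and $\mathrm{poly}$-Lipschitz on the unit ball. This bounds the second term. ∎

### A.3 The boundary has a negligible effect

Fix $\rho=1+u$ with $u\in[1/M,M]$. The objects $h,\varphi,F$ are the same for all $y_0\in\rho\mathbb S$. The derivatives of $\varphi$ vanish outside
$$\mathcal A=\{y:\ u(y)/u\in[1/4,1/2]\cup[2,4]\}.$$
For $Y_0\sim\pi_\rho$ and any $g\ge0$,
$$\mathbb E\,\frac{g(Y_0)}{H(Y_0)}=\rho^{d-2}\cdot(\text{average of }g\text{ over }\rho\mathbb S). \tag{7}$$

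**Lemma A.2.** *Let $Y_0\sim\pi_\rho$.*

*(i) For $\tau\le2h$, $\ \mathbb E\bigl[P_\tau(H\mathbf 1_{\mathcal A})(Y_0)/H(Y_0)\bigr]\le3e^{-L/16}$.*

*(ii) For all $y$ and $\tau_0>0$, $\ \mathbb E\bigl[\sup_{\tau\ge\tau_0}\gamma_\tau(y-Y_0)/H(Y_0)\bigr]\le10/(\tau_0|\mathbb S|)$.*

*Proof.* (i) The operator $P_\tau$ commutes with rotations, and the rotational average of $H$ is $\overline H(y)=|y|^{2-d}$. By (7), the expectation equals
$$\rho^{d-2}P_\tau(\overline H\mathbf 1_{\mathcal A})(\rho e_1)=\mathbb E\bigl[(\rho/|Y|)^{d-2}\,\mathbf 1_{\mathcal A}(Y)\bigr],\qquad Y=\rho e_1+\sqrt\tau Z.$$

On the inner part of $\mathcal A$, the weight is at most $(1+3u/\rho)^d\le e^{3du/\rho}$. Reaching that part requires $\sqrt\tau Z_1\le-u/2$. Since $\tau\le2/(L\lambda(u))$, this has probability at most
$$e^{-u^2/(8\tau)}\le e^{-L(1+du/\rho)/16}.$$
For $L\ge48$, the inner part therefore contributes at most $e^{-L/16}$.

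On the outer part, the weight is at most $1$, and $2\rho\sqrt\tau Z_1+\tau|Z|^2\ge2\rho u$. So either $\sqrt\tau Z_1\ge u/2$ or $|Z|^2\ge\rho u/\tau\ge Ld/2$. Each event has probability at most $e^{-L/16}$.

(ii) For $s\in[\tau,\tau(1+1/d)]$ we have $\gamma_s\ge e^{-1/2}\gamma_\tau$. Hence
$$\gamma_\tau\le\frac{\sqrt e\,d}\tau\int_\tau^{2\tau}\gamma_s\,\mathrm ds. \tag{8}$$
Also $\int_0^\infty\gamma_s(z)\,\mathrm ds=2|z|^{2-d}/((d-2)|\mathbb S|)$. Therefore $\gamma_\tau(z)\le10|z|^{2-d}/(\tau|\mathbb S|)$. Now apply (7) and Newton's theorem. ∎

Define
$$\mathcal R(y_0)=\frac1{H(y_0)}\int_0^{2h}P_v(H\mathbf 1_{\mathcal A})(y_0)\,\mathrm dv.$$
By Lemma A.2(i), $\mathcal R$ has negligible mean under $\pi_\rho$.

Harmonicity gives $\Delta F=2\langle\nabla H,\nabla\varphi\rangle+H\Delta\varphi$. On $\Omega'$, the first two derivatives of $H$ are at most $\mathrm{poly}\cdot H$, because this holds for each $H_x$. Thus $|\Delta F|+|\nabla\Delta F|\le\mathrm{poly}\cdot H\mathbf 1_{\mathcal A}$. Since $P_sF-F=\frac12\int_0^sP_v\Delta F\,\mathrm dv$, we obtain, for all $\tau,s\ge0$ with $\tau+s\le2h$,
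$$P_\tau\bigl(|P_sF-F|+|\nabla P_sF-\nabla F|\bigr)(y_0)\le\mathrm{poly}\cdot\mathcal R(y_0)H(y_0). \tag{9}$$
As $F(y_0)=H(y_0)$, this gives in particular $|\mathsf K(y_0,\mathbb R^d)-1|\le\mathrm{poly}\cdot\mathcal R(y_0)$.

### A.4 Proof of Proposition 3.2

*Structure of $\mu_n$.* The measure $\pi_\rho\mathsf K$ has density $F(y)\,\mathbb E[\gamma_h(y-Y_0)/H(Y_0)]$. By (7), this is $H$ times a radial function. By induction, each $\mu_n$ is a nonnegative mixture of the laws $\pi_\rho$. By (9), its total mass is $1\pm\mathrm{negl}$ for $n\le N$. Lemma A.2(ii), together with a direct computation for $\mu_0$, gives
$$\pi_\rho\mathsf K\le\mathrm{poly}\cdot\Lambda\quad(\rho\mathbb S\subset\Omega),\qquad\mathbf 1_\Omega\,\mu_n\le\mathrm{poly}\cdot\Lambda\quad(n\le N). \tag{10}$$

*Progress toward the sphere.* Let $U(y)=\sqrt{u(y)}$. The radial form of the Laplacian gives
$$\tfrac12\Delta(\overline HU)=-\Bigl(\frac1{8u(y)^2}+\frac{d-3}{4|y|\,u(y)}\Bigr)\overline HU\le-\frac{\lambda(u(y))}{32}\,\overline HU .$$
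On the support of $\varphi$ we have $\lambda(u(y))\ge\lambda(u)/16$.

Set $g(s)=\rho^{d-2}P_s(\varphi\overline HU)(\rho e_1)$. Then $g(0)=\sqrt u$ and $g(h)=\int U\,\mathrm d(\pi_\rho\mathsf K)$. Lemma A.2(i) controls the terms with derivatives of $\varphi$, so $g'\le-\lambda(u)g/512+\mathrm{negl}$. Hence
$$g(h)\le e^{-\alpha/1024}\sqrt u+\mathrm{negl}\le e^{-\alpha/2048}\sqrt u .$$

It follows that $\int U\,\mathrm d\mu_n\le M^{1/4}$ and $\int_\Omega U\,\mathrm d\mu_n\le e^{-n\alpha/2048}M^{1/4}$. By Markov's inequality, $\mu_N(u>M)\le M^{-1/4}$ and $\mu_N(\Omega)\le M^{-1/4}$.

The rest of $\mu_N$ is a mixture of laws $\pi_\rho$ with $\rho^2-1\le3/M$. For these, the coupling in Proposition 3.1 gives
$$\|\pi_\rho*\gamma_{\sigma_T^2}-p_{\sigma_T}\|_1\le\sqrt{3/M}\,/\sigma_T.$$
For large $C_1$, we conclude that $\|\mu_N*\gamma_{\sigma_T^2}-p_{\sigma_T}\|_1\le\varepsilon/2$.

*Comparison with the algorithm.* Let $\widehat\mu_n$ be the law of the $n$th iterate, and extend $\widehat{\mathsf K}$ by the identity outside $\Omega$. Then
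$$\widehat\mu_{n+1}-\mu_{n+1}=(\widehat\mu_n-\mu_n)\widehat{\mathsf K}+\mu_n(\widehat{\mathsf K}-\mathsf K).$$
Also $\|\widehat\mu_0-\mu_0\|_1\le2(d+1)/\sqrt M\le\varepsilon/2$. By (4), $\|\widehat\mu_N-\mu_N\|_1\le3\varepsilon/2$. The output is therefore within $2\varepsilon$ of $p_{\sigma_T}$ in $\|\cdot\|_1$. ∎

## Appendix B. Proof of Theorem 3.3

Fix $y_0\in\Omega$ and let $Z_0=P_{2h}F(y_0)>0$. The target that we present to $\mathsf S$ is
$$\nu(\mathrm dw)=Z_0^{-1}\,F(y_0+\sqrt{2h}\,w)\,\gamma_1(w)\,\mathrm dw .$$
The support of $F$ lies within distance $10M$ of $y_0$, and $2h\ge1/(2LM^2)$. So $\nu$ is supported in the ball of radius $R=M^3$. The accuracy that $\mathsf S$ requires is $\eta=(dM^4)^{-\mathsf a}\geq1/\mathrm{poly}$.

**The exact denoisers of $\nu$.** For $\sigma\ge1$, put $\tau=2h/(1+\sigma^2)\le h$ and $s=2h-\tau$. Let $z=z(v)$ be as in (5). Completing the square gives
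$$(\nu*\gamma_{\sigma^2})(v)=Z_0^{-1}\gamma_{1+\sigma^2}(v)\,P_sF(z).$$
By Tweedie's formula, the exact denoiser is
$$D_\sigma(v)=\frac{v+\sigma^2\sqrt{2h}\,\nabla\log P_sF(z)}{1+\sigma^2}.$$
Moreover, if $V\sim\nu*\gamma_{\sigma^2}$, then $z(V)$ has density
$$Z_0^{-1}\,\gamma_\tau(z-y_0)\,P_sF(z). \tag{11}$$

**The answers are accurate at all levels simultaneously.** Let $\widehat D_\sigma$ be the answer given in Step A. Both $\widehat D_\sigma$ and $D_\sigma$ lie in the ball of radius $R$, so $\eta$-accuracy is automatic when $\sigma\ge2R/\eta$. For smaller $\sigma$ we have $\tau\ge\tau_0:=2h/(1+4R^2/\eta^2)\geq1/\mathrm{poly}$. By (11),
$$\mathbb E|\widehat D_\sigma(V)-D_\sigma(V)|^2\le\frac{2R\sqrt{2h}}{Z_0}\,P_\tau\bigl(|\widehat b\,P_sF-\nabla P_sF|\bigr)(y_0).$$
Since $\nabla F=Fb+H\nabla\varphi$ and $|\widehat b|\le\mathrm{poly}$,
$$|\widehat b\,P_sF-\nabla P_sF|\le\mathrm{poly}\cdot\bigl(|P_sF-F|+|\nabla P_sF-\nabla F|+H\mathbf 1_{\mathcal A}\bigr)+H\,|\widehat b-b|\,\mathbf 1_{\Omega'} .$$
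After applying $P_\tau$ at $y_0$, the terms in parentheses contribute at most $\mathrm{poly}\cdot\mathcal R(y_0)H(y_0)$, by (9) and (8). The last term contributes at most $\mathcal R'(y_0)H(y_0)$, where
$$\mathcal R'(y_0)=\frac1{H(y_0)}\int_{\Omega'}\sup_{\tau\ge\tau_0}\gamma_\tau(y-y_0)\,H(y)\,|\widehat b-b|(y)\,\mathrm dy .$$
By Lemmas A.2(ii) and A.1,
$$\int\mathcal R'\,\mathrm d\pi_\rho\le\frac{10}{\tau_0}\int|\widehat b-b|\,\mathrm d\Lambda=\mathrm{negl}.$$

So $\mathcal R(y_0)+\mathcal R'(y_0)$ is negligible outside a set of $y_0$ of negligible $\pi_\rho$-measure. Call the remaining points *good*. At a good point, (9) gives $Z_0=(1\pm\mathrm{negl})H(y_0)$. Hence $\widehat D_\sigma$ is $\eta$-accurate for $\nu$ at every $\sigma\ge1$.

**The output of the step.** At a good point, $\mathsf S$ returns a law within total variation $1/M$ of $\nu*\gamma_1$. Step A outputs $z(V)$ with $\sigma=1$, for which $\tau=s=h$. By (9), the law (11) is then negligibly close to $\mathsf K(y_0,\cdot)$.

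At every point we also have $\|\widehat{\mathsf K}(y_0,\cdot)-\mathsf K(y_0,\cdot)\|_1\le2+\mathrm{poly}\cdot\mathcal R(y_0)$. Therefore
$$\int\|\widehat{\mathsf K}(y_0,\cdot)-\mathsf K(y_0,\cdot)\|_1\,\pi_\rho(\mathrm dy_0)\le2/M+\mathrm{negl}\le3/M .$$
Each $\mu_n$ is a mixture of the $\pi_\rho$ with mass at most $2$. The sum in (4) is thus at most $6N/M\le\varepsilon$, and Proposition 3.2 applies. There are at most $N=O(L\log M)$ calls to $\mathsf S$. ∎

## Appendix C. Proofs for Section 3.4

### C.1 A rejection sampler

The following is a variant of the method of Chen et al. (2026a).

**Lemma C.1.** *Let $G\ge0$ be $C^1$ and compactly supported, with $\int G\gamma_1=1$. Let $g$ be a vector field with $|g|\le L^{-1/2}$, and put $\epsilon=\int|\nabla G-Gg|\,\gamma_1$. Using $O(L)$ evaluations of $g$ and no other access to $G$, one can sample from $G\gamma_1$ to total variation $O(\epsilon+e^{-L/8})$.*

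*Proof.* Let $Z,Z'$ be independent standard Gaussians, and let $Z_\omega=Z\cos\omega+Z'\sin\omega$. For each $\omega$, the vectors $Z_\omega$ and $\dot Z_\omega$ are independent standard Gaussians. Let $\psi_\omega$ be $\langle g(Z_\omega),\dot Z_\omega\rangle$ clipped to $[-\frac12,\frac12]$, and put $\mathcal I(Z,Z')=\int_0^{\pi/2}\psi_\omega\,\mathrm d\omega$. Then
$$\frac{\mathrm d}{\mathrm d\omega}\Bigl[G(Z_\omega)\,e^{-\int_0^\omega\psi}\Bigr]=e^{-\int_0^\omega\psi}\Bigl[\langle\nabla G-Gg,\dot Z_\omega\rangle+G\cdot\bigl(\langle g,\dot Z_\omega\rangle-\psi_\omega\bigr)\Bigr],$$
with $G$ and $g$ evaluated at $Z_\omega$. The right side has expected absolute value $O(\epsilon+e^{-L/8})$. Since $|\mathcal I|\le\pi/4$, integration gives
$$\mathbb E\bigl|G(Z')-G(Z)\,e^{\mathcal I(Z,Z')}\bigr|=O(\epsilon+e^{-L/8}). \tag{12}$$

The algorithm draws $Z$ once, and then draws proposals $Z'$ until one is accepted. For each proposal it draws a unit-rate Poisson process on $[0,\pi/2]\times[0,1]$. It accepts if no point $(\omega,v)$ has $v<\frac12-\psi_\omega$. The acceptance probability is $e^{\mathcal I-\pi/4}\ge e^{-\pi/2}$. Given $Z$, the output therefore has density proportional to $e^{\mathcal I(Z,\cdot)}\gamma_1$.

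For probability measures $\mu,\nu$ and any $c\ge0$, we have $\|\mu-\nu\|_1\le2\|\mu-c\nu\|_1$. Applying this conditionally on $Z$ turns (12) into the error bound.

Each trial uses a Poisson$(\pi/2)$ number of evaluations. Aborting after $CL$ evaluations, for a large absolute $C$, changes the output with probability at most $e^{-L}$. ∎

> **Step B** at $y_0$. Put $\widehat x=\widehat f(y_0)$, $\ \widehat t=\max\{|\widehat x-y_0|^2/d,\ 2h\}$ and $v=h(1-h/\widehat t\,)$. Define
> $$y(z)=y_0+\frac h{\widehat t}\,(\widehat x-y_0)+\sqrt v\,z .$$
> Let $g(z)$ be the projection onto the ball of radius $L^{-1/2}$ of
> $$\sqrt v\,\Bigl[\widehat b(y(z))-\frac{\widehat x-y(z)}{\widehat t-h}\Bigr].$$
> Draw $z$ by the algorithm of Lemma C.1, and move to $y(z)$.

### C.2 Concentration of the posterior

Put $\kappa=8\sqrt{2(\mathsf k+L)/d}$. By hypothesis, $\kappa$ is less than a small absolute constant. Let
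$$\widetilde\Lambda(\mathrm dx,\mathrm dy)=|\mathbb S|^{-1}H_x(y)\mathbf 1_{\Omega'}(y)\,p_X(\mathrm dx)\,\mathrm dy,$$
whose second marginal is $\Lambda$. The next lemma is an analogue, for the Poisson kernel, of the posterior bounds in KPCS and Chen et al. (2026a).

**Lemma C.2.** *Outside a $\widetilde\Lambda$-negligible set of pairs $(x,y)$, with $r=|x-y|$,*
$$\text{(i) }\ |\widehat f(y)-x|\le2\kappa r,\qquad\text{(ii) }\ \Bigl|b(y)-\frac{2y}{|y|^2-1}-\frac{d(x-y)}{r^2}\Bigr|\le\frac{2\kappa d}r,\qquad\text{(iii) }\ \frac d{r^2}\le32L\,\lambda(u(y)).$$

*Proof.* Use polar coordinates about $x$. Then $\widetilde\Lambda$ is at most $\mathrm{poly}$ times the law of $(X,X+r\Theta)$, where $r$ is uniform on $[1/(4M),6M]$, $\Theta$ is uniform on $\mathbb S$, and $X,r,\Theta$ are independent. Recall that $\mathbb P(|\langle w,\Theta\rangle|>s|w|)\le2e^{-ds^2/2}$.

For (iii), outside a negligible set and with $u=u(y)$,
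$$u(1+u)\le|y|^2-1=r^2+2r\langle x,\Theta\rangle\le r^2+2r\sqrt{2L/d}.$$
So either $r^2\ge u(1+u)/2$ or $r^2\ge du^2/(32L)$. Each implies (iii).

For the other claims, take a union bound over the centers of an $M^{-2}$-cover of the support. Outside a negligible set, every $x'\in\operatorname{supp}p_X$ satisfies
$$\langle x'-x,\Theta\rangle\le\tfrac\kappa8|x'-x|+2M^{-2}.$$
If also $|x'-y|\le r$, then $|x'-x|^2\le2r\langle x'-x,\Theta\rangle$. This gives
$$|x'-x|\le\tfrac14\kappa r+2\sqrt r/M\le\tfrac12\kappa r.$$
In particular $|x'-y|\ge r/2$, so $|x'-x|\le\kappa|x'-y|$.

Let $q_y(\mathrm dx')=H_{x'}(y)\,p_X(\mathrm dx')/H(y)$. The measure $\widetilde\Lambda(\mathrm dx,\mathrm dy)\,q_y(\mathrm dx')$ is symmetric in $x$ and $x'$. By this symmetry and the previous paragraph, it gives negligible mass to the event
$$|x-x'|>\kappa\min\{|x-y|,|x'-y|\}.$$
So, outside a negligible set of $(x,y)$, this event has negligible $q_y$-probability.

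The vector $f^\circ(y)$ is the mean of a law whose density with respect to $q_y$ is at most $\mathrm{poly}$. Hence $|f^\circ(y)-x|\le\kappa r+\mathrm{negl}$, and Lemma A.1 gives (i). Claim (ii) follows from the two identities
$$b(y)-\frac{2y}{|y|^2-1}=d\int\frac{x'-y}{|x'-y|^2}\,q_y(\mathrm dx'),\qquad\Bigl|\frac{x'-y}{|x'-y|^2}-\frac{x-y}{r^2}\Bigr|=\frac{|x-x'|}{r\,|x'-y|}.\qquad∎$$

### C.3 Proof of Theorem 3.5

Let $G\gamma_1$ be the law of $z$ when $y(z)$ is drawn from the normalization of $\mathsf K(y_0,\cdot)$. For standard Gaussian $z$, the point $y(z)$ has density proportional to $\gamma_h(y-y_0)\,\gamma_{\widehat t-h}(y-\widehat x)$. Hence $G\propto F(y)/\gamma_{\widehat t-h}(y-\widehat x)$. Where $G>0$,
$$\nabla\log G=\sqrt v\,(\Xi+\nabla\log\varphi),\qquad\Xi(y)=b(y)-\frac{\widehat x-y}{\widehat t-h}.$$
Where $G=0$, its gradient vanishes. Since $|\Xi|\le\mathrm{poly}$ on $\Omega'$, the error $\epsilon(y_0)$ in Lemma C.1 satisfies
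$$\mathsf K(y_0,\mathbb R^d)\,\epsilon(y_0)\le\mathrm{poly}\cdot\Bigl[\frac{P_h(H\mathbf 1_{\mathcal A})(y_0)}{H(y_0)}+\int\Bigl(|\widehat b-b|+\mathbf 1\{h|\Xi|^2>1/L\}\Bigr)\,\mathsf K(y_0,\mathrm dy)\Bigr].$$
The first two terms have negligible integral against $\mathbf 1_\Omega\mu_n$, by Lemma A.2(i), Lemma A.1 and (10). It remains to control the indicator.

Extend the joint measure of $(y_0,y)$ to
$$\mathbb J(\mathrm dx,\mathrm dy_0,\mathrm dy)=\mathbf 1_\Omega(y_0)\,\mu_n(\mathrm dy_0)\,\frac{\gamma_h(y-y_0)\,\varphi(y)\,H_x(y)}{H(y_0)}\,p_X(\mathrm dx)\,\mathrm dy .$$
It has two properties.

- On the set where $h$ takes a given one of its $O(\log M)$ possible values, (10) gives $\mathbb J\le\mathrm{poly}\cdot\widetilde\Lambda(\mathrm dx,\mathrm dy)\,\gamma_h(y_0-y)\,\mathrm dy_0$.
- The $(x,y_0)$ marginal of $\mathbb J$ is at most $\mathrm{poly}\cdot\widetilde\Lambda$. Indeed, $H_x$ and $|x-\cdot|^{2-d}$ agree up to $\mathrm{poly}$ factors on $\Omega'$, and the latter is superharmonic. So $P_h(\varphi H_x)(y_0)\le\mathrm{poly}\cdot H_x(y_0)$, and (10) applies.

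Put $t_0=|x-y_0|^2/d$ and $t=|x-y|^2/d$. Outside a $\mathbb J$-negligible set, Lemma C.2 holds at both $(x,y_0)$ and $(x,y)$. Gaussian concentration for $y_0-y$ also gives $t_0=(t+h)(1+O(\kappa))$ outside such a set.

By (iii), $h/t_0\le32L\alpha$, which is small. Thus $t\asymp t_0$. By (i), $|\widehat x-x|\le2\kappa\sqrt{dt_0}$, so $\widehat t=t_0(1+O(\kappa))$ and $\widehat t-h=t(1+O(\kappa))$. By (ii),
$$|\Xi(y)|\le\frac8{u(y_0)}+2\kappa\sqrt{\frac dt}+\Bigl|\frac{x-y}t-\frac{\widehat x-y}{\widehat t-h}\Bigr|\le\frac8{u(y_0)}+O\Bigl(\kappa\sqrt{\frac d{t_0}}\Bigr).$$
Consequently $h|\Xi|^2=O(\alpha(\mathsf k+L)L)$. This is at most $1/L$ when the constant $c$ in $\alpha$ is small.

So, outside a negligible set of $y_0$, both $\epsilon(y_0)$ and $|\mathsf K(y_0,\mathbb R^d)-1|$ are negligible. Apply Lemma C.1 there. On the exceptional set use the bound $2+\mathrm{poly}\cdot\mathcal R$, as in Appendix B. Every term of (4) is then negligible, and Proposition 3.2 applies. The number of evaluations is $O(NL)=O((\mathsf k+L)L^4)$. ∎

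## Appendix D. Proofs of Theorems 3.6 and 3.7(b)

We use the standard cap bound: for $X$ uniform on $\mathbb S$, any $y\in\mathbb R^d$ and $r<1$,
$$\mathbb P(|X-y|\le r)\le r^{d-1}. \tag{13}$$

### D.1 Hiding a codebook

The next lemma is a version of the argument of Xun and Price (2026) for a general noise channel. Let $q(y\mid x)>0$ be a transition density. For $X$ uniform on $\mathbb S$ and $Y\sim q(\cdot\mid X)$, let $\overline q$ be the density of $Y$ and put
$$\overline f(y)=\mathbb E[X\mid Y=y],\qquad\imath(x,y)=\log\frac{q(y\mid x)}{\overline q(y)}.$$
Write $[\,\cdot\,]_I$ for projection onto the interval $I$.

**Lemma D.1.** *Suppose that, for some function $\Phi$, some $\delta\in(0,1)$ and some $\mathsf w\ge2\log(1/\delta)$,*
$$\mathbb P\bigl(\bigl|[\imath(X,Y)]_I-\Phi(Y)\bigr|>\mathsf w\bigr)\le\delta. \tag{14}$$
*Then a random codebook with log-size in $I$ can be equipped with a denoiser $\widehat f$ whose excess risk for the channel $q$ is always at most $\sqrt\delta$, and such that for every fixed $y$,*
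$$\mathbb P\bigl(\widehat f(y)\ne\overline f(y)\bigr)\le4\mathsf w/|I|+18\sqrt\delta .$$

*Proof.* Let $x_1,\dots,x_n$ be the codewords and $f$ their Bayes denoiser. Define $\widetilde f(y)=\overline f(y)$ in the following two cases, and $\widetilde f(y)=f(y)$ otherwise:

1. $\Phi(y)<\ell-2\mathsf w$;
2. $\Phi(y)>\ell+2\mathsf w$ and $\max_i\imath(x_i,y)\le\ell+\mathsf w$.

We bound the excess risk of $\widetilde f$, averaged over the codewords, for fixed $\ell$. The transmitted codeword and its observation have the law of $(X,Y)$. In case 2 they lie in the event of (14). So case 2 contributes at most $4\delta$.

In case 1, the output density of the codebook times $f-\overline f$ equals
$$\overline q(y)\,\frac1n\sum_i\xi_i,\qquad\xi_i=e^{\imath(x_i,y)}(x_i-\overline f(y)).$$
The $\xi_i$ are independent and centered. Split each according to whether $\imath(x_i,y)\le\ell-\mathsf w$, and center both parts. Bound the average of the first parts by its standard deviation, and that of the second parts by the triangle inequality. This gives
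$$\mathbb E\Bigl|\frac1n\sum_i\xi_i\Bigr|\le2e^{-\mathsf w/2}+4\,\mathbb P\bigl(\imath(X,Y)>\ell-\mathsf w\mid Y=y\bigr).$$
Integrate against $\overline q$ over case 1, and use (14) and $|f-\overline f|\le2$. The contribution is at most $12\delta$.

Let $\widehat f=\widetilde f$ if its excess risk is at most $\sqrt\delta$, and $\widehat f=f$ otherwise. The second alternative has probability at most $16\sqrt\delta$.

Finally, fix $y$. The event $|\Phi(y)-\ell|\le2\mathsf w$ has probability at most $4\mathsf w/|I|$. Since $\mathbb E\,e^{\imath(x_i,y)}=1$, the event $\max_i\imath(x_i,y)>\ell+\mathsf w$ has probability at most $2e^{-\mathsf w}\le2\sqrt\delta$. ∎

Now consider an algorithm with $Q$ queries to channels that all satisfy (14). When it is run on the denoisers $\overline f$, its queries and output are independent of the codebook. By Lemma D.1, the true run differs from this one with probability at most $Q(4\mathsf w/|I|+18\sqrt\delta)$.

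The $2\sigma_T\sqrt d$-neighborhood of the codebook has $p_{\sigma_T}$-mass $1-o(1)$. By (13), an independent point lands in it with probability at most $2e^{\max I}(2\sigma_T\sqrt d)^{d-1}$. This is $o(1)$ in both applications below. Hence
$$\mathbb E\,\mathrm{TV}\ge1-o(1)-Q\,\bigl(4\mathsf w/|I|+18\sqrt\delta\bigr). \tag{15}$$
In both applications we take $\delta=d^{-8A}$, and constants may depend on $A$.

### D.2 Proof of Theorem 3.6

Take $I=[0,d/2]$ and $\sigma_\pm=d^{\pm A}$. An excess risk of $\sqrt\delta$ then gives $\epsilon_{\rm BD}\le d^{-A}$.

The blind channel has the form $q(y\mid x)=\psi(|x-y|)$. By the substitution used in (6), $-r\psi'(r)/\psi(r)$ is the mean of $\chi^2_{d+2}$ conditioned on $[r^2/\sigma_+^2,\,r^2/\sigma_-^2]$. The $\chi^2_{d+2}$ density is log-concave, so its mean excess over any threshold is at most its mean. Hence
$$0\le-r\psi'(r)/\psi(r)\le r^2/\sigma_+^2+d+2. \tag{16}$$

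Write $Y=X+r\Theta$. By (13), $\mathbb P(r\le1/2,\ \imath\le d/2)\le e^{d/2}2^{1-d}$. So for large $d$, the following all hold with probability at least $1-\delta$:

- $r\le2\sigma_+\sqrt d$;
- $|\langle X,\Theta\rangle|=O(\sqrt{\log d/d})$;
- if $r\le1/2$, then $\imath>d/2$.

Recall that $|Y|^2-1=r^2+2r\langle X,\Theta\rangle$. If $|Y|^2-1<1/8$, then $r\le1/2$, so $[\imath]_I=d/2$. We set $\Phi=d/2$ in this region.

Otherwise $r\ge1/4$, and $\sqrt{|Y|^2-1}=r\,(1+O(\sqrt{\log d/d}))$. Here we set
$$\Phi(y)=\bigl[\log\psi(\sqrt{|y|^2-1}\,)-\log\overline q(y)\bigr]_I.$$
By (16), condition (14) holds with $\mathsf w=O(\sqrt{d\log d})$. The theorem follows from (15). ∎

### D.3 Proof of Theorem 3.7(b)

Consider the channel $Y=x+\sigma Z$, and let $X'$ be uniform on $\mathbb S$. Then $\imath=\frac12(\Psi(Z)^2-|Z|^2)$, where $\Psi\ge0$ is defined by
$$e^{-\Psi(z)^2/2}=\mathbb E\,e^{-|v|^2/2},\qquad v=z+(x-X')/\sigma .$$

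Let $\mathbb E'$ denote expectation under the law of $X'$ tilted by $e^{-|v|^2/2}$. The relative entropy of this tilt is $\frac12(\Psi^2-\mathbb E'|v|^2)$, which is nonnegative. Also $\Psi\nabla\Psi=\mathbb E'v$. Hence $\Psi$ is $1$-Lipschitz.

With probability at least $1-\delta$, we therefore have $\Psi(Z)=\mathbb E\Psi(Z)+O(\sqrt{\log d})$ and $|Z|^2=d+O(\sqrt{d\log d})$. By symmetry, $\mathbb E\Psi(Z)$ does not depend on $x$.

For $t\le2d$, the map $s\mapsto[(s^2-t)/2]_I$ is $O(\sqrt{d\log d})$-Lipschitz. So (14) holds for every $\sigma$, with a constant function $\Phi$ and $\mathsf w=O(\sqrt d\log d)$.

An excess risk of $\sqrt\delta=d^{-4A}$ gives $d^{-A}$-accuracy at all levels $\sigma\ge d^{-A}$. Apply Lemma D.1 at each level, and then (15) with $|I|=d$. ∎

## Appendix E. Proof of Theorem 3.7(a)

**The algorithm.** Draw $\Theta$ uniformly from $\mathbb S$, and let $P$ be the projection onto $\Theta^\perp$. Draw $u_1,u_2$ uniformly from $[d^{-10},2d^{-10}]$, and draw standard Gaussians $Z,Z'$, all independently. With $\varsigma=d^{-3}\sqrt{\log d}$ and a large constant $K$, compute
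$$\widehat\zeta=K\log d\cdot P\widehat f((1+u_1)\Theta),\qquad\Delta=\widehat\zeta+\varsigma PZ,\qquad\Theta'=\frac{\Theta+\Delta}{|\Theta+\Delta|}.$$
Return $\widehat f((1+u_2)\Theta')+\sigma_TZ'$.

We show that the second evaluation recovers the codeword nearest to $\Theta$, and that this codeword is almost uniformly distributed.

Fix $n$ in the allowed range and a small $\epsilon>0$. An event is *likely* if it has probability $1-O(\epsilon)$ over the codewords, $\Theta$ and $Z$. Constants, including $C$ and $c$, may depend on $\epsilon$ but not on $K$ or $A$. We let $d\to\infty$ last, and all estimates are uniform in $n$. We extend $f^\circ$ to points of $\mathbb S$ outside the codebook by the same formula.

**Step 1: distances to the codewords.** The normalized measure of a cap of chordal radius $r$ is
$$\mathrm{cap}(r)=c_d(d-1)\int_0^rs^{d-2}(1-s^2/4)^{(d-3)/2}\,\mathrm ds,\qquad c_d\asymp d^{-1/2}.$$
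Define $a$ by $nc_da^{d-1}=1$, so that $a\asymp d^{-2}$. Then $n\,\mathrm{cap}(r)\le(r/a)^{d-1}$. For $r\le10a$, equality holds up to a factor $1+o(1)$.

Order the codewords by their distances $r_1\le r_2\le\cdots$ from $\Theta$. Write $Px_i=r_i'e_i$, where $r_i'=r_i\sqrt{1-r_i^2/4}$. The $e_i$ are independent uniform unit vectors in $\Theta^\perp$, independent of the distances.

The numbers $\Gamma_i=n\,\mathrm{cap}(r_i)$ are uniform order statistics on $[0,n]$. They have the law of $nS_i/S_{n+1}$, where the $S_i$ are partial sums of standard exponentials. By the strong law of large numbers, it is likely that $ci\le\Gamma_i\le Ci$ for all $i$, and that $\Gamma_2-\Gamma_1\ge c$.

Put $w_i=(a/r_i)^{d+2}$. Then $w_i\le\Gamma_i^{-1-3/(d-1)}$. For $i\le e^d$ we have $r_i\le10a$, so equality holds up to a factor $1+o(1)$. Therefore
$$\Sigma:=\sum_iw_i\asymp d,\qquad w_1\asymp1,\qquad w_1-w_2\ge c,\qquad r_1=(1+o(1))a,\qquad m_i:=\frac{w_ir_i'}a\le\frac Ci .$$

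**Step 2: one move isolates the nearest codeword.** The ideal version of $\widehat\zeta$ is
$$\zeta=K\log d\cdot Pf^\circ(\Theta)=\frac{Ka\log d}\Sigma\sum_im_ie_i .$$
Since $\sum m_i^2\le C$, it is likely that $|\zeta|\le CKa\log d/d$.

Let $\Delta^\circ=\zeta+\varsigma PZ$, and let $\Delta_{-i}$ be $\Delta^\circ$ with the $i$th summand of $\zeta$ removed. It is likely that all these vectors have norm at most $\varrho:=2\varsigma\sqrt d=O(a\sqrt{\log d/d})$. Put
$$\xi_i=(d+2)\,r_i'\,r_i^{-2}\,\langle e_i,\Delta_{-i}\rangle .$$
Condition on distances satisfying Step 1. The vector $e_i$ is independent of $\Delta_{-i}$, and $\mathbb E\exp\langle v,e_i\rangle\le\exp(|v|^2/(2d-2))$. Hence
$$\mathbb E\bigl[\exp(\pm\xi_i)\,\mathbf 1\{|\Delta_{-i}|\le\varrho\}\bigr]\le d^C.$$
By Markov's inequality, it is likely that $\sum_iw_i\exp(\xi_i)\le d^C$ and $\exp(-\xi_1)\le d^C$.

Let $\mathcal E$ be the intersection of the likely events listed so far. It does not involve $\widehat f$.

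Suppose that $\mathcal E$ holds and that $|\widehat\zeta-\zeta|\le d^{-9}$. With $s=|\Theta+\Delta|$, we have
$$s\,|x_i-\Theta'|^2=r_i^2+2(s-1)-2r_i'\langle e_i,\Delta\rangle,\qquad0\le2(s-1)\le|\Delta|^2 .$$
Let $w_i'=(a/|x_i-\Theta'|)^{d+2}$. Expand the logarithm, using $d\,|\Delta|^2/r_i^2=O(\log d)$. Uniformly in $i$,
$$\log w_i'=\log w_i+\xi_i+\frac{K(d+2)}\Sigma\,\Bigl(\frac{r_i'}{r_i}\Bigr)^2w_i\log d+O(\log d).$$
Since $r_1'/r_1\to1$ and $w_1-w_2\ge c$, this gives
$$w_1'\ge d^{-C},\qquad\sum_{i\ge2}w_i'\le d^{\,C-cK}\,w_1' .$$
For large $K$, it follows that $|f^\circ(\Theta')-x_1|\le d^{-10}$.

**Step 3: both evaluations are accurate.** For $\vartheta\in\mathbb S$ and $y=(1+u)\vartheta$,
$$|x_i-y|^2=(1+u)|x_i-\vartheta|^2+u^2.$$
Take $\vartheta=\Theta$ on $\mathcal E$, or $\vartheta=\Theta'$ under the hypotheses of Step 2. All codewords are at distance at least $a/2$ from $\vartheta$, so $|f^\circ(y)-f^\circ(\vartheta)|=O(d^{-15})$. The lower bounds on $w_1$ and $w_1'$ give
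$$H(y)\ge\frac{2u}n\,|x_1-y|^{-d}\ge d^{-C}.$$

Call a pair $(\vartheta,u)$ *bad* if this lower bound on $H(y)$ holds and $|\widehat f(y)-f^\circ(y)|>d^{-10}$. Apply Lemma A.1 with $M=d^{10}$. For every codebook and every $d^{-A}$-accurate denoiser, a uniformly random pair is bad with probability at most $d^{\,C-A}$.

The first query is a uniformly random pair. If it is not bad and $\mathcal E$ holds, then $|\widehat\zeta-\zeta|\le d^{-9}$ and $|\widehat\zeta|\le CK\varsigma\sqrt{\log d}$.

The second query would also be uniform if $\widehat\zeta$ were replaced by zero. When $\widehat\zeta$ obeys the bound just stated, shifting $\varsigma PZ$ by $\widehat\zeta$ introduces a likelihood ratio with second moment $\exp(|\widehat\zeta|^2/\varsigma^2)\le d^{CK^2}$. By Cauchy–Schwarz, the probability that this bound holds and the second query is bad is at most $d^{(CK^2+C-A)/2}$. This is $o(1)$ for large $A$.

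So on $\mathcal E$, apart from an event of probability $o(1)$, the second answer is within $3d^{-10}=o(\sigma_T)$ of the codeword nearest to $\Theta$.

**Step 4: the nearest codeword is almost uniform.** This is a spherical version of the concentration of Voronoi volumes in high dimension (Alishahi and Sharifitabar, 2008). Let $x$ be the first codeword drawn, let $\mathcal V$ be its Voronoi cell, and let $\operatorname{vol}$ denote normalized area. For fixed $T$, put
$$\mathcal V'=\mathcal V\cap\{\vartheta:n\,\mathrm{cap}(|\vartheta-x|)\le T\}.$$
Then $\mathbb E[n\operatorname{vol}\mathcal V']=\int_0^T(1-s/n)^{n-1}\mathrm ds\to1-e^{-T}$, and
$$\mathbb E\bigl[(n\operatorname{vol}\mathcal V')^2\bigr]=\int_0^T\!\!\int_0^T\mathbb E\bigl(1-\operatorname{vol}(\mathcal C\cup\mathcal C')\bigr)^{n-1}\,\mathrm ds\,\mathrm ds' .$$
Here $\mathcal C$ and $\mathcal C'$ are caps of volumes $s/n$ and $s'/n$ with $x$ on their boundaries. Their centers lie in independent uniform directions from $x$.

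For fixed $s,s'>0$, both radii are $(1+o(1))a$. With probability $1-o(1)$, the centers are at least $1.2a$ apart, and then $\mathcal C\cap\mathcal C'$ lies in a ball of radius $0.9a$. By (13),
$$n\operatorname{vol}(\mathcal C\cap\mathcal C')\le0.9^{d-1}/c_d\to0.$$
So the second moment tends to $(1-e^{-T})^2$.

Since $\mathbb E[n\operatorname{vol}\mathcal V]=1$, we get $\mathbb E|n\operatorname{vol}\mathcal V-1|\le2e^{-T}+o(1)$ for every $T$. The left side is the expected $\|\cdot\|_1$ distance between $p_X$ and the law of the codeword nearest to $\Theta$. That distance therefore tends to zero in mean.

**Conclusion.** Fix a codebook and any $d^{-A}$-accurate denoiser. The total variation error is at most $\mathbb P(\mathcal E^c\mid\text{codebook})$, plus the distance in Step 4, plus $o(1)$. This bound does not depend on the denoiser, and its mean over the codebook is $O(\epsilon)+o(1)$. Take $\epsilon$ to be a small multiple of $\varepsilon^2$ and apply Markov's inequality. ∎
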